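# A Lower Bound for Online Matrix-Factorization Recommendation with Candidate Sets Known in Advance

Claude

*Autonomous unpublished manuscript*

**Abstract**

A rank-one rating matrix with $N$ users and $M$ items has $N+M$ parameters, which suggests that a matrix-factorization (MF) bandit should have regret $\tilde O(\sqrt{(N+M)T})$. We show that this rate is impossible when recommendations are restricted to candidate sets that depend on the user and on time, even if all arrivals and candidate sets are announced in advance. For $N=M=n$ large and every $T\ge n^2$, we construct a schedule on which every algorithm has worst-case regret at least $n^{1/2+\delta}\sqrt T$ under Gaussian noise. Here $\delta>0$ is a very small absolute constant. The bound holds at rank one with signed user features, and at rank two with positive features. The construction hides a sparse matrix in one of many expanding pieces of a Ruzsa–Szemerédi-type graph.

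## 1 Introduction

An online MF recommender learns user and item features from ratings of its own recommendations. Kawale et al. [1], following Zhao et al. [2], treat this as a bandit problem. For a positive rank-one matrix on a grid, they bound the number of mistakes of exact Thompson sampling by $O(M\Delta^{-2}\log T)$ plus a constant, where $\Delta$ is the gap. They leave open the extension to their full model, which has signed features and higher rank.

Their analysis lets every user receive every item. Their experiments confine each user to her own set of items, and their motivating applications, such as advertising, have changing catalogues. It is natural to expect that such restrictions cost little, so that each unknown feature is still paid for only once. This would mean regret $\tilde O(\sqrt{(N+M)T})$. Finite action sets fixed in advance cost only logarithmic factors in multi-armed and linear bandits [5, 6]. They are also harmless in rank-one MF if either factor is known (Section 2).

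We show that this expectation fails when both factors are unknown. In our example, every user has a fixed set of eligible items, every item is available for one day, and the whole schedule is public. With $n$ users and $n$ items, every algorithm loses a factor $n^\delta$ on some signed rank-one matrix, regardless of its running time. Our exponent is only $\delta=2^{-245}$, so the result limits what can be proved and makes no prediction at practical sizes.

## 2 Matrix-Factorization Bandit with Candidate Sets

A *schedule* is a sequence $(i_t,S_t)_{t\le T}$ of users $i_t\in[N]$ and nonempty candidate sets $S_t\subseteq[M]$. The algorithm knows the schedule, but not the features $u\in[-1,1]^N$ and $v\in[-1,1]^M$. At time $t$ it recommends $j_t\in S_t$ and immediately observes $r_t\sim\mathcal N(u_{i_t}v_{j_t},1)$, with independent noise. Its expected cumulative regret is

$$CR=\mathbb E\sum_{t=1}^T\Big[\max_{j\in S_t}u_{i_t}v_j-u_{i_t}v_{j_t}\Big].$$

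We recall why one unknown factor is easy. Suppose that $u$ is known. Let $s_j=1+\sum u_{i_t}^2$ and $\hat v_j=s_j^{-1}\sum u_{i_t}r_t$, summing over past recommendations of $j$. By [8, Theorem 2] in dimension one, with probability $1-1/T$ we have $|\hat v_j-v_j|\le\gamma/\sqrt{s_j}$ for all items and times, where $\gamma=O(\sqrt{\log(MT)})$. On this event, maximizing $u_{i_t}\hat v_j+\gamma|u_{i_t}|/\sqrt{s_j}$ over $S_t$ has regret at most

$$2\gamma\sum_t|u_{i_t}|/\sqrt{s_{j_t}}\le2\gamma\sqrt{2MT\log(1+T)}.$$

In the same way, knowing $v$ gives regret $\tilde O(\sqrt{NT})$.

## 3 A Hard Schedule

Let $q=2^{240}$. For integers $\ell,m\ge1$, set

$$g=16^\ell,\quad f=2^{q\ell},\quad B=f^3,\quad h=f^4,\quad P=f^7,$$
$$n=3^{q\ell}P,\quad T=nhm,\quad w=g/h,\quad\Delta=\sqrt{w/m}.$$

Asymptotic statements refer to $\ell\to\infty$ and are uniform in $m$ and in the algorithm. The letter $C$ denotes absolute constants. Note that $3^{q\ell}\le f^{1.6}$ and $g^{100}\le f^{0.1}$.

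### 3.1 Users, items and candidates

A *type* is an element of $\mathcal X=\mathbb Z_3^{[\ell]\times[q]}$. A *color* $z$ is a set of $\ell$ coordinates, one from each row of $[\ell]\times[q]$. There are $q^\ell=g^{60}$ colors.

Identify the field $\mathbb F$ of size $f$ with $\{\pm1\}^{[\ell]\times[q]}$ by any bijection. For $e\in\mathbb F$, let $e^z\in\mathcal X$ be $e$ with the coordinates in $z$ set to zero.

- **Users.** A user is a tuple $(x,\alpha,\beta,\iota)\in\mathcal X\times\mathbb F^2\times[f^5]$. Her type is $x$.
- **Days.** There are $h$ days, each consisting of $m$ round-robin passes through the users. Day $\tau$ has a *class* $s(\tau)\in\mathbb F$, and each class has $B$ days.
- **Items.** A *shelf* is a pair $c=(\tau,y)$ of a day and a type. It holds the items $(c,k)$, $k\in[B]$.

There are $n$ users and $n$ items. On day $\tau$, the candidates of user $(x,\alpha,\beta,\iota)$ are all the items on the shelves

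$$\big(\tau,\;x+(\alpha+\beta s(\tau))^z\big),\qquad z\text{ a color}.\tag{1}$$

We say that such a candidate has color $z$. The types of the user and the shelf then agree exactly on the coordinates in $z$.

### 3.2 The hidden matrix

Fix a color $z$, and let $\mathcal X_z$ be the set of types that vanish on $z$. Users and shelves with these types are *relevant*. They form a fraction $\rho=3^{-\ell}$ of all users and shelves. Write $Y=|\mathcal X_z|\le f^{1.6}$.

Give each relevant user an independent uniform sign $u_i$. On each relevant shelf $c$, choose an independent uniform index $b_c\in[B]$. Call item $(c,b_c)$ *live* and give it feature $\Delta$. All other features are zero.

Let $\mathbb P_z$ be the resulting law of $b=(b_c)$ and the transcript of recommendations and ratings. Let $\mathbb P_0$ be the law of the transcript when all means are zero.

A *probe* is a round in which a relevant user receives a candidate of color $z$. Any two relevant types agree on $z$, so **only probes can have nonzero mean**.

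For color $z$, Eq. (1) assigns each relevant user to one relevant shelf per day. We write $i\in c$ for this assignment. Each relevant shelf has exactly $P$ users.

## 4 Analysis

Every relevant user always has a live candidate. However, an algorithm that does not know $z$ can give only a $g^{-60}$ fraction of its rounds to a typical color. The obstacle to a lower bound is that it may concentrate these rounds, adaptively, on a few users and items. The proposition below shows that this does not help.

**Theorem 1.** *Let $\delta=2^{-245}$. For all sufficiently large $n$ and all $T\ge n^2$, there is a schedule with $n$ users and $n$ items on which every algorithm, even one that knows the schedule, has*
$$CR\ge n^{1/2+\delta}\sqrt T$$
*for some $u\in\{-1,0,1\}^n$ and $v\in[0,1/8]^n$.*

**Proposition 2.** *Fix $z$ in the construction of Section 3, and let $L=4T/g^{60}$. If an algorithm never makes more than $L$ probes, its transcript laws under $\mathbb P_z$ and $\mathbb P_0$ have total variation distance $o(1)$.*

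We prove the proposition in Section 5.

*Proof of Theorem 1.* First let $n$ and $T$ be as in Section 3. Under $\mathbb P_0$, some color $z$ has at most $T/g^{60}$ expected probes. It therefore has fewer than $L$ probes with probability at least $3/4$.

Apply Proposition 2 to the algorithm modified to avoid color $z$ after its $L$-th probe. It follows that the original algorithm makes fewer than $L$ probes with $\mathbb P_z$-probability at least $3/4-o(1)$.

With probability $1-o(1)$, at least $\rho n/3$ users have $u_i=1$. Each of their rounds that is not a probe costs $\Delta$. Since $\Delta T=\sqrt{gnT}$, the regret averaged over the hidden matrix is at least

$$\frac\Delta2\Big(\frac{\rho T}{3}-L\Big)\ge\frac{\rho\Delta T}{8}=\frac18\Big(\frac43\Big)^\ell\sqrt{nT}.$$

Here $n=384^{q\ell}$, so $(4/3)^\ell=n^{\delta_0}$ with $\delta_0=\log(4/3)/(q\log384)>\delta$.

For general $n$ and $T\ge n^2$, take the largest $\ell$, and then the largest $m$, for which the construction fits. Leave the extra users and items unused, and give the extra rounds a single candidate. This loses a constant factor, which $n^{\delta_0-\delta}$ absorbs. ∎

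**Remarks:** Every mistake in the construction has gap exactly $\Delta$. The expected number of mistakes is at least $\rho T/8\ge n^{1+2\delta}/\Delta^2$. Taking $T$ polynomial in $n$ therefore also rules out a mistake bound of $(N+M)\Delta^{-2}\,\mathrm{polylog}(NMT)$.

The theorem also holds at rank two with features in $(0,1]$, the range analyzed in [1]. The vectors $U_i=(\frac12+\frac{u_i}4,\frac12-\frac{u_i}4)$ and $V_j=(\frac12+2v_j,\frac12-2v_j)$ satisfy $U_i^\top V_j=\frac12+u_iv_j$.

The same matrices are easy if every item is offered. Let each user sample one random item $O(\Delta^{-2}\log n)$ times. With probability $1-O(1/n)$ this identifies a live item, and equally many samples of that item reveal each $u_i$. A user then receives that item if $u_i=1$, and another item from its shelf otherwise. The regret is $O(n\Delta^{-1}\log n+\Delta T/n)=O(\sqrt{nT})$.

## 5 Proof of Proposition 2

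We bound a truncated second moment of the likelihood ratio. Throughout this section, users and shelves are relevant ones, and algorithms make at most $L$ probes. Set $\varepsilon=g^7/B$, so that

$$Pw=gB,\qquad Pw^2=g^2/f,\qquad Pw\varepsilon=g^8,\qquad\Delta^2\le w\le\varepsilon.$$

### 5.1 Likelihoods and truncation

A probe is a *hit* for $b$ if its item is live under $b$. Let $\lambda_i$ be $\Delta^2$ times the number of hits of user $i$, and let $W_i$ be $\Delta$ times the sum of their ratings. Averaging over the signs, the likelihood ratio of $b$ against $\mathbb P_0$ is

$$\Lambda(b)=\prod_ie^{-\lambda_i/2}\cosh W_i.$$

Let $p_{ij}$ be the number of probes of item $j$ by user $i$, and let $\phi_j=\sum_ip_{ij}/(Pm)$. Item $j$ is *heavy* if $\phi_j\ge g^{-9}$.

Let $\tau_i$ be the first day by whose end user $i$ has made at least $g^{-18}hm$ probes, or $h$ if there is none. Days up to $\tau_i$ are *early* for her, and the others are *late*. She makes at most $2g^{-18}hm$ early probes. The fraction of users who have a late day is at most

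$$\frac{Lg^{18}}{hm\,\rho n}\le4g^{-41}.\tag{2}$$

An argument $(\tau_i)$ denotes a value at the end of day $\tau_i$. Unless a time is specified, values are final.

A *weighting* of shelf $c$ is a vector $a_c(\cdot)\ge0$ with $\sum_ka_c(k)\le1$, determined by the transcript up to the end of that shelf's day. A *load* consists of a fixed set $\mathcal D$ of shelves on distinct days, a number $\theta$, and weightings with $\sum_{c\in\mathcal D}\sum_ka_c(k)\le2\theta|\mathcal D|$. Its *value* is $\sum_{c\in\mathcal D}a_c(b_c)$, and its *cap* is $\kappa=g^5\sqrt\theta\,|\mathcal D|/B$. We use the following loads, at most $3n$ in total.

| One load for each | $\mathcal D$ | $a_c(k)$ | $\theta$ | $\kappa$ |
|---|---|---|---|---|
| user $i$ | her $h$ shelves | $p_{i,(c,k)}/m$ | $1$ | $g^5f$ |
| user $i$ | her $h$ shelves | the same, but zero on late days | $g^{-18}$ | $g^{-4}f$ |
| class and type | their $B$ shelves | $\phi_{(c,k)}$ | $1$ | $g^5$ |

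Let $G(b)$ be the event that:

- every load has value at most twice its cap;
- for every user, $W_i^2\le\varepsilon$ at all times and $W_i(\tau_i)^2\le\varepsilon g^{-9}$.

The first condition implies

$$\lambda_i\le2\varepsilon/g,\qquad\lambda_i(\tau_i)\le2\varepsilon g^{-10}.\tag{3}$$

For a second index vector $b'$, define $W_i'$ and $\lambda_i'$ in the same way. Let $\omega_i$ be $\Delta^2$ times the number of probes of $i$ that are hits for both, and put $X_i=W_iW_i'-\omega_i$.

Let $\mathbb Q_{b,b'}$ be the transcript law when the mean matrix is the sum of the matrices for $b$ and $b'$, with independent uniform signs $u$ and $u'$. Its density against $\mathbb P_0$ is

$$Q(b,b')=\prod_i\mathbb E_{u_i,u_i'}\exp\Big(u_iW_i+u_i'W_i'-\frac{\lambda_i+\lambda_i'}2-u_iu_i'\omega_i\Big).$$

Under this law, the pairs $(u_i,u_i')$ are independent given the transcript. Write $\langle\cdot\rangle$ for their posterior expectation. On $G(b)\cap G(b')$,

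$$\mu_i:=\langle u_iu_i'\rangle=\frac{\tanh W_i\tanh W_i'-\tanh\omega_i}{1-\tanh W_i\tanh W_i'\tanh\omega_i}=X_i+O(\varepsilon^2)=O(\varepsilon).\tag{4}$$

Hoeffding's lemma gives, for every real $\Omega$,

$$\langle e^{u_iu_i'\Omega}\rangle\le e^{\mu_i\Omega+\Omega^2/2}.\tag{5}$$

### 5.2 Expansion of the schedule

**Lemma 3.** *Let $\mathcal C$ be a set of shelves with at most $H$ shelves for each pair of a class and a type. Let $d_i=|\{c\in\mathcal C:i\in c\}|$. If $\mathcal U$ contains a fraction $\eta$ of the users, then*
$$\sum_{i\in\mathcal U}d_i^2\le2HP|\mathcal C|(f\sqrt\eta+1).$$

*Proof.* For functions on $\mathcal X_z$, define $\mathcal T\nu(x)=\mathbb E_e\,\nu(x+e^z)$ with $e$ uniform. Under the uniform measure,

$$\|\mathcal T\nu\|_4\le\|\nu\|_2.$$

This inequality tensorizes by Minkowski's inequality [11], so it suffices to check one coordinate. There, write $\nu=a+\nu_0$, where $\nu_0$ has mean zero and variance $\varsigma^2$. Then $\mathcal T\nu=a-\nu_0/2$ and $|\nu_0|\le\sqrt3\varsigma$. Hence

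$$\mathbb E(\mathcal T\nu)^4\le a^4+\tfrac32a^2\varsigma^2+\tfrac{\sqrt3}2|a|\varsigma^3+\tfrac3{16}\varsigma^4\le(a^2+\varsigma^2)^2.$$

Now let $\nu_s(y)\le H$ count the shelves of $\mathcal C$ with class $s$ and type $y$. Put $\nu=\sum_s\nu_s$, so that $\nu\le fH$ and $\mathbb E\nu=|\mathcal C|/Y$. For a uniformly random user,

$$d_i=\sum_s\nu_s\big(x+(\alpha+\beta s)^z\big).$$

Given $x$, the summands are pairwise independent. Thus $d_i$ has conditional mean $\mathcal T\nu(x)$ and conditional variance at most $H\,\mathcal T\nu(x)$. By Cauchy–Schwarz,

$$\mathbb E[1_{\mathcal U}d_i^2]\le2\sqrt\eta\,\|\mathcal T\nu\|_4^2+2H|\mathcal C|/Y\le2H(f\sqrt\eta+1)|\mathcal C|/Y.$$

Multiply by the number of users, $PY$. ∎

### 5.3 A pointwise bound

For an item $j$ on shelf $c$ and a user $i\in c$, let $\gamma_{ij}=w$ if that shelf's day is late for $i$. Otherwise let $\gamma_{ij}=\Delta^2p_{ij}$. Then $\Delta^2p_{ij}\le\gamma_{ij}\le w$, and $\gamma_{ij}$ is known at the end of day $\tau_i$.

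Let $\mathcal E$ be the set of transcripts for which

$$\sum_{i\in c}\gamma_{ij}\big(X_i-X_i(\tau_i)\big)\le1\tag{6}$$

for every item $j=(c,k)$ and all $b,b'$ such that $G(b)$ and $G(b')$ hold.

**Lemma 4.** $\mathbb P_z(G(b)\setminus\mathcal E)\le e^{-B^2/5}$.

*Proof.* Fix $b,b',j$ and work under $\mathbb P_0$. A probe with rating $r$ and hit indicators $\chi,\chi'$ changes $X_i$ by

$$\Delta r(\chi W_i'+\chi'W_i)+\chi\chi'\Delta^2(r^2-1).$$

So (6) is a sum of martingale differences over late probes, with predictable coefficients $\gamma_{ij}$. Retain a term only if $W_i^2,W_i'^2\le\varepsilon$ before the rating and $\lambda_i,\lambda_i'\le\varepsilon$ after counting the probe. This removes nothing on $G(b)\cap G(b')$, and it leaves at most $2P\varepsilon/\Delta^2$ nonzero terms.

For standard normal $r$ and $0\le a_2\le1/4$, we have $\mathbb Ee^{a_1r+a_2(r^2-1)}\le e^{a_1^2+2a_2^2}$. Since $B^2w\Delta^2=o(1)$, each retained term has conditional log moment generating function at most $6B^4w^2\Delta^2\varepsilon$ at $B^2$. The retained sum therefore exceeds $1$ with probability at most

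$$\exp(-B^2+12B^4Pw^2\varepsilon^2)=\exp(-B^2+12B^2g^{16}/f).$$

There are at most $nB^{2hY}=e^{o(B^2)}$ triples $(b,b',j)$. Hence $\mathbb P_0(\mathcal E^c)\le e^{-B^2/2}$.

On $G(b)$, Eqs. (3)–(5) give

$$\Lambda(b)^2=Q(b,b)\prod_i\langle e^{u_iu_i'\lambda_i}\rangle\le Q(b,b)e^{Cn\varepsilon^2}.$$

Since $n\varepsilon^2=o(B^2)$, Cauchy–Schwarz applied to $\mathbb E_0[\Lambda(b)1_{G(b)}1_{\mathcal E^c}]$ finishes the proof. ∎

The next lemma treats every heavy item as though all its late users had probed it $m$ times. This can only increase the second moment, and it removes the algorithm's choice among those users. Put $\psi_j=\min(1,g^9\phi_j)$.

**Lemma 5.** *For every transcript there is a matrix $Z$, indexed by pairs $(b,b')$, such that $Z-\Lambda\Lambda^\top$ is positive semidefinite and, on $\mathcal E\cap G(b)\cap G(b')$,*
$$Z(b,b')\le Q(b,b')\prod_{c:\,b_c=b'_c}\big(1+C\psi_{(c,b_c)}\big).$$

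*Proof.* Split the items that are live under both $b$ and $b'$ into the heavy ones, $\mathcal H$, and the rest, $\mathcal L$. Set $\gamma_{ij}=0$ if $i$ is not assigned to the shelf of $j$. Define

$$\Omega_i=\sum_{j\in\mathcal L}\Delta^2p_{ij}+\sum_{j\in\mathcal H}\gamma_{ij},\qquad Z(b,b')=Q(b,b')\prod_i\langle e^{u_iu_i'\Omega_i}\rangle.$$

Consider the following kernel on pairs $(u,b)$:

$$\Phi=\sum_iu_iu_i'(\Omega_i-\omega_i)=\sum_i\sum_{j\text{ heavy}}(\gamma_{ij}-\Delta^2p_{ij})\,u_i1\{j\text{ live in }b\}\,u_i'1\{j\text{ live in }b'\}.$$

Its coefficients are nonnegative and depend only on the transcript, so it is positive semidefinite. By the Schur product theorem, so is $e^\Phi-1$. With $\Lambda(u,b)=\prod_ie^{u_iW_i-\lambda_i/2}$, we have

$$Z(b,b')-\Lambda(b)\Lambda(b')=\mathbb E_{u,u'}\big[\Lambda(u,b)\Lambda(u',b')(e^\Phi-1)\big].$$

This proves the first claim. By (5), it remains to bound $\sum_i(\mu_i\Omega_i+\Omega_i^2/2)$.

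*Linear terms.* By (4), an item $j\in\mathcal L$ contributes at most $C\varepsilon Pw\phi_j=Cg^8\phi_j$. For $j\in\mathcal H$, use (4), (6) and $|X_i(\tau_i)|\le2\varepsilon g^{-9}$ to get

$$\sum_i\gamma_{ij}\mu_i\le Pw(2\varepsilon g^{-9}+C\varepsilon^2)+1\le C.$$

*Quadratic terms.* Split $\Omega_i$ into three parts, at the cost of a factor $3$ in the sum of squares.

1. The part from $\mathcal L$ is at most $\varepsilon$ for each user by (3), and has total $Pw\sum_{\mathcal L}\phi_j$. Its squares sum to at most $g^8\sum_{\mathcal L}\phi_j$.
2. The part from $\mathcal H$ on early days is at most $\varepsilon g^{-9}$ for each user, and has total at most $Pw|\mathcal H|$. Its squares sum to at most $|\mathcal H|$.
3. The part from $\mathcal H$ on late days is at most $wd_i$, where $\mathcal C$ consists of the shelves of $\mathcal H$. It vanishes for users with no late day. The third family of loads allows $H=2g^{14}$ in Lemma 3. By (2), the squares sum to at most $4g^{16}(2g^{-20.5}+1/f)|\mathcal H|\le|\mathcal H|$.

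The total exponent is at most $C\sum_{j\in\mathcal L\cup\mathcal H}\psi_j$. Finally, $e^{C\psi}\le1+e^C\psi$ for $\psi\in[0,1]$. ∎

### 5.4 The second moment

We first show that a live item is hard to find within its one day.

**Lemma 6.** *Fix a shelf $c$ on day $\tau$ and all other coordinates of $b$ and $b'$. Fix a transcript of the earlier days, at whose end $W_i^2,W_i'^2\le\varepsilon$ for all $i$. Draw $b_c=b_c'$ uniformly and run day $\tau$ under $\mathbb Q_{b,b'}$. Then every weighting satisfies $\mathbb E\,a_c(b_c)\le Cg^8/B$.*

*Proof.* Let $\mathbb Q^k$ be the law of the day when $b_c=b_c'=k$. Let $\mathbb Q^\circ$ be its law when shelf $c$ has no live item, and put $\Gamma_k=d\mathbb Q^k/d\mathbb Q^\circ$. Since $x\le4+3(x-1-\log x)$ for $x>0$,

$$B\,\mathbb E\,a_c(b_c)=\mathbb E^\circ\sum_ka_c(k)\Gamma_k\le\mathbb E^\circ\max_k\Gamma_k\le4+3\sum_kD_{\rm KL}(\mathbb Q^\circ\|\mathbb Q^k).\tag{7}$$

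For any random $\xi$ with $|\xi|\le2$,

$$D_{\rm KL}\big(\mathcal N(0,1)\,\|\,\mathbb E_\xi\,\mathcal N(\Delta\xi,1)\big)\le C\big(\Delta^2(\mathbb E\xi)^2+\Delta^4\big).\tag{8}$$

Indeed, the density ratio is $\varrho(r)=1+\Delta r\,\mathbb E\xi+O(\Delta^2(1+r^2)e^{2|r|})$, and $\varrho(r)\ge e^{-2|r|-2}$. The divergence equals $\mathbb E[\varrho-1-\log\varrho]\le\mathbb E[(\varrho-1)^2/\varrho]$, which gives (8).

Users are independent a posteriori, and a user of $c$ probes no other shelf that day. In the chain rule for $D_{\rm KL}(\mathbb Q^\circ\|\mathbb Q^k)$, therefore, only probes of $(c,k)$ contribute. Each contribution has the form (8), with $\xi=u_i+u_i'$ drawn from its current posterior under $\mathbb Q^k$.

Let $\tilde W_{ik}$ be $\Delta$ times the sum of the user's previous ratings of $(c,k)$, and take $W_i,W_i'$ at the start of the day. In the log posterior, $u_i$ and $u_i'$ have coefficients $W_i+\tilde W_{ik}$ and $W_i'+\tilde W_{ik}$. The mean of $\xi$ vanishes when both coefficients are zero, and it is $2$-Lipschitz in each. Hence $(\mathbb E\xi)^2\le C(\varepsilon+\tilde W_{ik}^2)$.

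At each of the user's $m$ rounds, $\mathbb E^\circ\sum_k\tilde W_{ik}^2\le w$. Each probe is counted for only one $k$. So the sum in (7) is at most $CPm\Delta^2\varepsilon=Cg^8$. ∎

**Lemma 7.** *Let $c_1,\dots,c_J$ be weighted shelves on distinct days, with $J\ge0$. For $k\in[B]^J$, let $\Lambda_k$ be the average of $\Lambda(b)1_{G(b)}$ over all $b$ with $b_{c_l}=k_l$ for every $l$. Then*
$$\sum_k\mathbb E_0\Big[1_{\mathcal E}\Lambda_k^2\prod_la_{c_l}(k_l)\Big]\le(1+o(1))(Cg^8)^J.$$

*Proof.* Draw $b$ and $b'$ uniformly, equal on $c_1,\dots,c_J$ and independent elsewhere. Draw the transcript from $\mathbb Q_{b,b'}$. By Lemma 5, the left side is at most $B^J\,\mathbb E\prod_\tau\Xi_\tau$, where $\Xi_\tau$ is the product of:

- the indicator that all $W_i^2,W_i'^2\le\varepsilon$ at the start of day $\tau$;
- the factors $1+C\psi_{(c,b_c)}$ for that day's shelves with $b_c=b_c'$;
- the weight $a_{c_l}(b_{c_l})$, if some $c_l$ is on that day.

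Condition on the transcript and the coordinates of $b,b'$ from earlier days. The coordinates for day $\tau$ are independent of these.

Suppose that the day contains no $c_l$. The product over agreeing shelves is at most $1$ plus a sum with one term for each agreeing shelf $c$. That term is $C\psi_{(c,b_c)}$, multiplied by $1+C$ for each other agreeing shelf. Shelves agree independently with probability $1/B$. Lemma 6, with the weighting $\phi$, bounds the conditional mean of $\Xi_\tau$ by

$$1+\frac YB\cdot\frac{Cg^{17}}B\,(1+C/B)^Y=1+O(Yg^{17}/B^2).$$

If the day contains some $c_l$, Lemma 6 bounds the conditional mean by

$$(1+C)(1+C/B)^Y\,Cg^8/B=O(g^8/B).$$

Multiply these bounds over the days, and use $hYg^{17}/B^2\le g^{17}f^{-0.4}=o(1)$. ∎

### 5.5 Removing the truncation

**Lemma 8.** $\mathbb P_z(G(b)\cap\mathcal E)=1-o(1)$.

*Proof.* Fix a load. Let $\Sigma$ be the sum of $\prod_la_{c_l}(b_{c_l})$ over ordered $\ell$-tuples of distinct shelves in $\mathcal D$. The weights lie in $[0,1]$ and $\kappa\ge g^5\ge2\ell$. Thus a value above $\kappa$ implies $\Sigma\ge(\kappa/2)^\ell$. By Cauchy–Schwarz and Lemma 7,

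$$\begin{aligned}
\mathbb E_z[1_{G(b)\cap\mathcal E}\,\Sigma]&=B^{-\ell}\sum_{\text{tuples}}\sum_k\mathbb E_0\Big[1_{\mathcal E}\Lambda_k\prod_la_{c_l}(k_l)\Big]\\
&\le B^{-\ell}\big(2(Cg^8|\mathcal D|)^\ell\big)^{1/2}(2\theta|\mathcal D|)^{\ell/2}\le(C\kappa/g)^\ell.
\end{aligned}$$

Markov's inequality and Lemma 4 now give, for every algorithm with at most $L$ probes,

$$\mathbb P_z\big(G(b)\text{ holds and this load exceeds its cap}\big)\le(C/g)^\ell+e^{-B^2/5}=e^{-\Omega(\ell^2)}.\tag{9}$$

Given the hidden matrix, $W_i-u_i\lambda_i$ is a martingale with conditionally Gaussian increments and variance process $\lambda_i$. Let $\zeta\in\{\varepsilon,\varepsilon g^{-9}\}$. If $\lambda_i\le2\zeta/g$ and $W_i^2>\zeta$ at some time, this martingale exceeds $\sqrt\zeta/2$ in absolute value. That has probability at most $2e^{-g/16}$. Exclude these events for all users and both values of $\zeta$, at total cost $4ne^{-g/16}=o(1)$. By (3), the first condition of $G(b)$ then implies the second.

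If $G(b)$ still fails, let $\tau$ be the first day by whose end some load exceeds its cap. A load grows by at most $1$ per day, so all loads are then at most twice their caps. The algorithm that stops probing after day $\tau$ therefore realizes an event of the form (9). A union bound over the at most $3nh=e^{O(\ell)}$ pairs of a load and a day gives $\mathbb P_z(G(b))=1-o(1)$. Lemma 4 completes the proof. ∎

*Proof of Proposition 2.* Let $\bar\Lambda=\mathbb E_b\Lambda(b)$ be the likelihood ratio of the transcript, and put

$$\tilde\Lambda=1_{\mathcal E}\,\mathbb E_b[\Lambda(b)1_{G(b)}]\le\bar\Lambda.$$

Lemma 8 gives $\mathbb E_0\tilde\Lambda=1-o(1)$. Lemma 7 with $J=0$ gives $\mathbb E_0\tilde\Lambda^2\le1+o(1)$. Hence $\mathbb E_0|\tilde\Lambda-1|=o(1)$. Also $\mathbb E_0|\bar\Lambda-\tilde\Lambda|=1-\mathbb E_0\tilde\Lambda=o(1)$, so $\mathbb E_0|\bar\Lambda-1|=o(1)$. ∎

## 6 Related Work

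The closest positive results concern a shared catalogue. For $N\approx M$, Jain and Pal [3] obtain the rate $\tilde O(\sqrt{(N+M)T})$ at rank one, under incoherence conditions and with all items available. Pal et al. [4] obtain this rate for clustered users with a limit on repeated recommendations, under further structural assumptions. For arbitrary candidate sets of size at most $A$, the reduction of Foster and Rakhlin [14] gives $\tilde O(\sqrt{A(N+M)T})$. Theorem 1 shows that its dependence on $A$ cannot be made polylogarithmic, even at rank one. We know of no earlier lower bound for fixed schedules that exceeds $\sqrt{(N+M)T}$ by a polynomial factor at constant rank.

In linear bandits, Jin [7] proves a polynomial loss when action sets react to the learner's history. That loss disappears for action sets fixed in advance [6]. Ours occurs on a fixed, public schedule.

Our schedule is a variant of a Ruzsa–Szemerédi graph [9], with expanding pieces in place of induced matchings. Hiding one induced piece among many is an established lower-bound device in property testing and streaming [15, 16]. The rule that two types agree in exactly one coordinate per row follows unique disjointness [10]. Lemma 3 uses the standard passage from hypercontractivity to small-set expansion [11]. Second-moment bounds for detecting sparse submatrices and principal components appear in [12, 13], for nonadaptive observations. Lemmas 4–8 handle adaptive ones.

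## 7 Conclusion

Counting parameters does not give the regret of an MF bandit with candidate sets. Even at rank one and with a public schedule, learning both factors can be polynomially harder than learning either one given the other.

Three questions remain. The true exponent of $n$ lies in $(1/2,1]$, and we have not determined it. Our rank-one construction needs signed user features, so it does not settle the positive rank-one case. It also needs candidate sets that change over time, so it does not cover a single fixed set per user.
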